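# On $L^p$ Denoising for Score Estimation: A Counterexample and a Tweedie Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Tweedie's formula turns the optimal denoiser under the squared loss into the score of the noisy data. For other $L^p$ losses, a linear optimal denoiser is known to determine the data distribution exactly when $p\le 2$. In this paper, we first prove that this does not extend to nonlinear denoisers: for every $p<2$ close enough to $2$, there are distinct strongly log-concave distributions with the same optimal denoiser. We then prove that the missing information lies in the response of the denoiser to the noise level. For every $p>1$, a closed-form transformation of the denoiser and its derivatives in the coordinatewise noise variances gives the exact score. Consequently, $L^p$ denoising with continuously distributed noise variances is strictly proper over all distributions on $\mathbb R^d$. Finally, we show that one noise level suffices if the denoiser also reports its conditional risk.

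## 1 Introduction

What a denoiser learns about its data depends on the loss used to train it. Under Gaussian noise and the squared loss, the risk minimizer is the posterior mean, which Tweedie's formula converts into the score (Robbins, 1956; Efron, 2011). This identity underlies denoising score matching and diffusion models (Vincent, 2011; Ho et al., 2020). It has recently been extended to other noise distributions (Leban, 2025; Tang et al., 2026).

The $L^p$ losses are the classical alternatives to the squared loss (Akyol et al., 2012; Dytso et al., 2018), and the $L^1$ loss is used to train diffusion models (Chen et al., 2021). Their risk minimizers are defined only implicitly, and Tweedie's formula does not apply to them. We therefore ask whether the score can still be recovered from an optimal $L^p$ denoiser.

The closest results concern *linear* denoisers. Letac et al. (2018) and Piccioni et al. (2018) characterized the normal and gamma families through their quantiles. Barnes et al. (2024) proved that for $1\le p\le2$ only a Gaussian distribution has a linear optimal denoiser, whereas for $p>2$ infinitely many distributions do. Barnes and Dytso (2025) studied stability for $p=1,2$. These works leave open whether general denoisers determine the distribution throughout $1<p<2$, and they give no way to compute the score. Our contributions are the following:

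- In Sec. 3, we prove that there is $p_0<2$ such that, for every $p\in(p_0,2)$, the optimal denoiser at one noise level does not determine the distribution (Thm. 3).
- In Sec. 4, we give a closed-form Tweedie formula for $L^p$ denoisers (Thm. 6). It implies that noise-conditional $L^p$ denoising is strictly proper, with no assumption on the data (Cor. 8).
- In Sec. 5, we prove that the denoiser and its conditional risk together determine the distribution at a single noise level (Thm. 9).

## 2 Preliminaries

In this section, we fix the notation and define the property that we study.

### 2.1 Gaussian denoising

Let $X\sim P$, where $P$ is any distribution on $\mathbb R^d$. For a vector of variances $v\in(0,\infty)^d$, we observe $Y_i=X_i+\sqrt{v_i}Z_i$, where $Z$ is standard normal and independent of $X$. We write $f$ for the density of $Y$ and call $\nabla\log f$ the *score*. The score determines $f$, and $f$ determines $P$ because the Gaussian characteristic function has no zeros. Tweedie's formula states that
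$$\partial_{y_i}\log f(y)=\big(\mathbb E[X_i\mid Y=y]-y_i\big)/v_i .$$

### 2.2 $L^p$ loss

Unless stated otherwise, $p>1$. The risk $\mathbb E\|X-m(Y)\|_p^p$ can be minimized separately for each observation and coordinate.

**Definition 1 (Optimal denoiser and conditional risk).**
$$m_i(y;v)=\arg\min_{a\in\mathbb R}\mathbb E\big[|X_i-a|^p\mid Y=y\big],$$
and $r_i(y;v)$ denotes the minimum value.

Both are well defined because every posterior has Gaussian tails. We drop $v$ when it is fixed, and write $m^P,r^P$ to indicate the distribution. With $\psi(u)=\operatorname{sgn}(u)|u|^{p-1}$, the denoiser is characterized by
$$\mathbb E\big[\psi(X_i-m_i(y))\mid Y=y\big]=0. \tag{1}$$
The left side is jointly continuous and strictly decreasing in $m_i$, so $m$ is continuous in $(y,v)$.

**Definition 2 (Identifying loss).** The $L^p$ loss is *identifying* at $v$ if $m^P(\cdot\,;v)=m^Q(\cdot\,;v)$ implies $P=Q$.

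A formula that computes the score from $m(\cdot\,;v)$ alone can exist only if the loss is identifying.

## 3 $L^p$ loss need not be identifying for $p<2$

In this section, we show that the range $p\le 2$ found for linear denoisers does not carry over to general ones.

For $p>2$ and a centered Gaussian $P$, Barnes et al. (2024, Thm. 12) found $\omega\ne0$ such that reweighting $P$ by $1+\delta\cos\omega x$, with $|\delta|\le1$, leaves the denoiser unchanged. Their uniqueness theorem rules out any such example for $p<2$, so a counterexample must have a nonlinear denoiser. The next theorem provides one (see Appx. A.7 for the proof).

**Theorem 3.** *There is $p_0\in(1,2)$ with the following property. For every $p\in(p_0,2)$, every $d$, and every $v$, there are infinitely many distributions with positive, $C^2$, strongly log-concave densities whose optimal denoisers at $v$ agree at every $y\in\mathbb R^d$.*

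Together with the example for $p>2$, this isolates the squared loss.

**Corollary 4.** *Among all $p>p_0$, the $L^p$ loss is identifying only for $p=2$.*

The idea of the proof is as follows. For Gaussian data, Eq. (1) is unaffected by certain oscillating reweightings. When $p<2$, their amplitude grows exponentially in one direction, so they destroy positivity. Skewing the posterior changes the growth rate, and this change has a cubic term in the skewness. We let the skewness vary slowly, with mean zero and a negative third moment. The oscillation then decays in both directions and becomes a valid reweighting.

## 4 Recovering the score from denoisers trained with $L^p$ loss

In this section, we give a transformation that recovers the score and illustrate it on Gaussian data.

### 4.1 The transformation

Suppose that $X_i$ is not constant. Then $m_i$ is strictly increasing in $y_i$ (Lem. 10). Holding the other coordinates of $y$ and $v$ fixed, let $\theta_i(a,v_i)$ be the value of $y_i$ at which $a$ is the optimal prediction.

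**Definition 5 (Level-set velocity).** $V_i(y)=\partial_{v_i}\theta_i(a,v_i)$, evaluated at $a=m_i(y)$.

This derivative exists without any smoothness assumption on $P$ (Lem. 10), and it depends only on the denoiser. Wherever $m_i$ is differentiable with $\partial_{y_i}m_i>0$, it equals $-\partial_{v_i}m_i/\partial_{y_i}m_i$. Our main positive result expresses the score through $m_i$ and $V_i$ (see Appx. A.3).

**Theorem 6.** *Let $p>1$, and suppose that the law of $X_i$ has no atom at the upper end of its support. For $s>0$, define*
$$w(s)=s^{p-1}\exp\left(-\int_0^s\left[\frac{m_i(y+se_i)+m_i(y+te_i)-2(y_i+t)}{v_i}+2V_i(y+te_i)\right]dt\right).$$
*Then, for every $y\in\mathbb R^d$,*
$$\partial_{y_i}\log f(y)=\frac{\displaystyle\int_0^\infty\frac{m_i(y+se_i)-y_i}{v_i}\,w(s)\,ds-(p-1)\int_0^\infty\frac{w(s)}{s}\,ds}{\displaystyle\int_0^\infty w(s)\,ds}. \tag{2}$$
*If $X_i$ has no atoms, Eq. (2) also holds for $p=1$, with $m_i$ any posterior median and with $(p-1)\int w(s)\,ds/s$ replaced by $1$.*

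Eq. (2) averages the usual Tweedie expression along a ray and subtracts a correction. Its integrals are one-dimensional whatever the value of $d$. An atom at the end of the support only adds one explicit term, given in Appx. A.3, which leads to the following.

**Proposition 7.** *Let $p>1$. For every $P$, the functions $m_i$ and $V_i$ at one value of $v$ determine the score, and hence $P$. The velocity $V_i$ is needed only when $m_i$ is not constant.*

Some denoisers take a separate noise level for each coordinate as input (Zhang et al., 2018; Sahoo et al., 2024). For such models, we obtain a guarantee on the training objective (see Appx. A.4).

**Corollary 8.** *Let $p>1$. Draw $v$ independently of $X\sim P$ from a density with bounded support in $(0,\infty)^d$. Then*
$$Q\mapsto\mathbb E\|X-m^Q(Y;v)\|_p^p$$
*is minimized over all distributions on $\mathbb R^d$ only at $Q=P$.*

### 4.2 Illustration

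Let $d=1$ and $P=N(0,1)$. Then $m(y;v)=y/(1+v)$ for every $p$, and $\theta(a,v)=a(1+v)$. At $v=1$ we have $m(y)=V(y)=y/2$, so $w(s)=s^{p-1}e^{-s^2/4}$. Since
$$\int_0^\infty\Big(\frac s2-\frac{p-1}{s}\Big)w(s)\,ds=-\int_0^\infty w'(s)\,ds=0,$$
Eq. (2) returns $-y/2$, which is the score of $N(0,2)$.

## 5 One noise level suffices when the conditional risk is known

In this section, we give a second remedy that applies to a single isotropic noise level. A network can predict a scale $b$ together with a location $a$ (Kendall and Gal, 2017). For nonconstant $X_i$, the risk minimizer of the loss $|x_i-a|^p/b+\log b$ is $(a,b)=(m_i,r_i)$. This pair loses no information (see Appx. A.5).

**Theorem 9.** *Let $p>1$ and fix $v$. If distributions $P,Q$ on $\mathbb R^d$ satisfy $m^P=m^Q$ and $r^P=r^Q$, then $P=Q$.*

## 6 Conclusions

We showed that an optimal $L^p$ denoiser can fail to determine the data distribution even when $p<2$ and the data are strongly log-concave. Either its response to the noise variances or its conditional risk removes the ambiguity, and the former gives the score in closed form.

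Our results concern exact risk minimizers. We have not computed $p_0$, and we do not decide whether the loss is identifying for $1<p\le p_0$. For $d\ge2$, Cor. 8 does not cover noise that varies only through one common variance.

## A Proofs

**Proof index:**

- A.1: Lem. 10: The velocity determines the weighted risk
- A.2: Lem. 11: The weighted risk determines the density
- A.3: Proofs of Thm. 6 and Prop. 7: Recovering the score
- A.4: Proof of Cor. 8: Strict properness
- A.5: Proof of Thm. 9: Denoiser and risk determine the distribution
- A.6: Lem. 12: Zeros under constant skewness
- A.7: Proof of Thm. 3: Distinct distributions with one denoiser

Appx. A.6 and A.7 are independent of the others.

**Reduction to a line.** In A.1–A.5, fix $i$ and all $y_j,v_j$ with $j\ne i$, and drop the index $i$. Let $\phi_v$ be the $N(0,v)$ density. Let $\nu$ be the image of the finite measure $\prod_{j\ne i}\phi_{v_j}(y_j-x_j)P(dx)$ under $x\mapsto x_i$. It has the same null sets as the law of $X_i$, and along the line,
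$$f(y)=\int\phi_v(y-x)\,\nu(dx),\qquad R(y):=r(y)f(y)=\min_a\int|x-a|^p\phi_v(y-x)\,\nu(dx).$$
We call $R$ the weighted risk.

If $\nu$ is a point mass, then $m$ is constant and $f'/f=(m-y)/v$. Otherwise, let $b_-<b_+$ be the ends of its support, which may be infinite. Lems. 10 and 11 concern this second case. They also hold for $p=1$ when $\nu$ has no atoms.

We use the following form of the envelope theorem. Suppose that $\partial_sH(s,a)$ is jointly continuous and that $a(s)$ is a monotone minimizer of $H(s,\cdot)$. Then $H(s,a(s))$ is locally Lipschitz, with derivative $\partial_sH(s,a(s))$ wherever $a$ is continuous. Indeed, its increment from $s$ to $s'$ lies between the increments of $H(\cdot,a(s'))$ and $H(\cdot,a(s))$.

### A.1 Lem. 10: The velocity determines the weighted risk

**Lemma 10.** *The function $m$ is strictly increasing, takes values in $(b_-,b_+)$, and tends to $b_\pm$ at $\pm\infty$. The velocity $V$ exists, and*
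$$\log\frac{R(y+s)}{R(y)}=-\int_0^s\left[\frac{m(y+t)-(y+t)}{v}+2V(y+t)\right]dt. \tag{3}$$

*Proof.* Let $U(a,y,v)=\int\psi(x-a)\phi_v(y-x)\,\nu(dx)$. It is smooth in $(y,v)$ and nonincreasing in $a$. Its zeros in $a$ are the optimal predictions, and they lie in $(b_-,b_+)$. For $a$ in this interval,
$$\frac{U(a,y,v)}{\phi_v(y-a)}=\int\psi(x-a)\,e^{(x-a)(2y-x-a)/(2v)}\,\nu(dx)$$
has a positive derivative in $y$ and runs from $-\infty$ to $\infty$. It therefore has a unique zero $y=\theta(a,v)$, which is smooth in $v$. Moreover, $m(y)>a$ for $y>\theta(a,v)$, and $m(y)<a$ for $y<\theta(a,v)$. This proves the claims about $m$ and the existence of $V$.

Put $u=x-m(y)$, $\Delta=m(y)-y$, and $T=\int u|u|^p\phi_v(y-x)\,\nu(dx)$. At $a=m(y)$ we have $U=0$, and hence
$$\partial_yU=\frac Rv,\qquad\partial_vU=\frac{T+2\Delta R}{2v^2},\qquad V=-\frac{\partial_vU}{\partial_yU}=-\frac{T/R+2\Delta}{2v}.$$
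The envelope theorem gives $R'=(T+\Delta R)/v$ almost everywhere. Eliminating $T$ yields $R'/R=-\Delta/v-2V$. ∎

### A.2 Lem. 11: The weighted risk determines the density

Define
$$\kappa(y,y')=\frac{|y'-y|^{p-1}}{\Gamma(p)\,v^p}\cdot\frac{\phi_v(y-m(y'))}{\phi_v(y'-m(y'))}.$$

**Lemma 11.** *For every $y$,*
$$\begin{aligned}f(y)&=\int_y^\infty\kappa(y,y')R(y')\,dy'+\nu(\{b_+\})\,\phi_v(y-b_+)\\&=\int_{-\infty}^y\kappa(y,y')R(y')\,dy'+\nu(\{b_-\})\,\phi_v(y-b_-),\end{aligned} \tag{4}$$
*where a term with an infinite endpoint is zero.*

*Proof.* By reflection, it suffices to prove the first identity. For $s\ge0$, let
$$\Phi(z)=\int_0^z\psi(t)e^t\,dt,\qquad H(s,a)=\int\Phi\Big(\frac{s(x-a)}v\Big)\phi_v(y-x)\,\nu(dx).$$
We will use the identity
$$e^{s(x-a)/v}\phi_v(y-x)=\frac{\phi_v(y-a)}{\phi_v(y+s-a)}\,\phi_v(y+s-x). \tag{5}$$
For $s>0$, it shows that $\partial_aH$ is a negative multiple of $U(a,y+s,v)$. Hence $a=m(y+s)$ minimizes $H(s,\cdot)$. It also shows that $\partial_sH=\Gamma(p)\kappa(y,y+s)R(y+s)$ at this minimizer. Since $H(0,\cdot)=0$, the envelope theorem gives
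$$H(s,m(y+s))=\Gamma(p)\int_y^{y+s}\kappa(y,y')R(y')\,dy'.$$

Now let $s\to\infty$, and write $z=s(x-m(y+s))/v$. For $x<b_+$ we have $z\to-\infty$, while $z>0$ for $x=b_+$.

On $z\le0$, the function $\Phi$ is bounded and $\Phi(-\infty)=\Gamma(p)$. This part of $H$ therefore tends to $\Gamma(p)\int_{x<b_+}\phi_v(y-x)\,\nu(dx)$.

On $z>0$, we have $0\le\Phi(z)\le z^{p-1}e^z$. By Eq. (5) and the optimality of $m(y+s)$,
$$\int_{z>0}z^{p-1}e^z\phi_v(y-x)\,\nu(dx)=\int_{z<0}|z|^{p-1}e^{z}\phi_v(y-x)\,\nu(dx).$$
The right side tends to zero by bounded convergence. ∎

### A.3 Proofs of Thm. 6 and Prop. 7: Recovering the score

*Proof of Thm. 6.* By assumption, the first line of Eq. (4) has no atom term. By Eq. (3),
$$\kappa(y,y+s)R(y+s)=\frac{R(y)}{\Gamma(p)v^p}\,w(s).$$
For $y'>y$,
$$\partial_y\kappa(y,y')=\Big(\frac{m(y')-y}{v}-\frac{p-1}{y'-y}\Big)\kappa(y,y').$$

We may differentiate Eq. (4) under the integral. The singularity at $y'=y$ is integrable. For $|y|\le N$ and large $y'$, we have $|\partial_y\kappa(y,y')|\le C\kappa(N+1,y')$, because $m(y')$ is bounded below. This bound is integrable against $R$ by Eq. (4).

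The boundary term $-\kappa(y,y)R(y)$ vanishes for $p>1$ and equals $-R(y)/v$ for $p=1$. Dividing $f'$ by $f$ gives Eq. (2). ∎

*Proof of Prop. 7.* The case of constant $m$ was treated above. Otherwise, Eq. (3) determines $R$ up to a constant factor. It therefore determines the two integrals in Eq. (4) up to the same factor. Call them $f_+$ and $f_-$.

If $b_+=m(\infty)$ is infinite, then $f=f_+$. If it is finite, the second line of Eq. (4) and bounded convergence give $f_-(y')/\phi_v(y'-b_+)\to\nu(\{b_+\})$. Thus
$$f(y)=f_+(y)+\phi_v(y-b_+)\lim_{y'\to\infty}\frac{f_-(y')}{\phi_v(y'-b_+)}.$$
In both cases the unknown factor cancels in $f'/f$. ∎

### A.4 Proof of Cor. 8: Strict properness

*Proof.* The choice $Q=P$ minimizes the risk pointwise, and its risk is at most $\mathbb E\|X-Y\|_p^p<\infty$. Let $Q$ be another minimizer. Pointwise minimizers are unique and continuous, so the set
$$E=\{v:m^Q(\cdot\,;v)=m^P(\cdot\,;v)\}$$
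is relatively closed and has positive Lebesgue measure.

On any line, only countably many points of $E$ are isolated. By Fubini's theorem, some $v\in E$ is a limit of other points of $E$ along each coordinate direction. At this $v$, the difference quotients defining $V_i$ agree for $P$ and $Q$ along a sequence, so the velocities agree. Prop. 7 gives $P=Q$. ∎

### A.5 Proof of Thm. 9: Denoiser and risk determine the distribution

*Proof.* Let $f_1,f_2$ be the noisy densities of $P,Q$ along a coordinate line. It suffices to show that $f_2/f_1$ is constant. This is clear if $m$ is constant, so assume it is not.

Put $k(y,y')=\kappa(y,y')r(y')$, which is the same for $P$ and $Q$. As in the usual Perron–Frobenius argument, set
$$F=f_2-\big(\inf f_2/f_1\big)f_1\ge0.$$
By Eq. (4),
$$F(y)=\int_y^\infty k(y,y')F(y')\,dy'+\alpha\,\phi_v(y-b_+).$$
The last term is absent if $b_+=\infty$. Otherwise, $\alpha=\lim_{y\to\infty}F(y)/\phi_v(y-b_+)\ge0$.

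Suppose that $F\not\equiv0$. Then $F\ge\delta f_1$ on some interval $[y_0,y_1]$, with $\delta>0$ and $y_0<y_1$. For $y\le y_0$, put
$$B(y)=f_1(y)-\int_y^{y_0}k(y,y')f_1(y')\,dy',\qquad I(y)=\int_{y_0}^{y_1}k(y,y')f_1(y')\,dy'.$$
The ratio
$$\varrho(y')=\frac{k(y,y')}{k(y_0,y')}=\Big(\frac{y'-y}{y'-y_0}\Big)^{p-1}\frac{\phi_v(y-m(y'))}{\phi_v(y_0-m(y'))}$$
is nonincreasing in $y'>y_0$. If $b_+$ is finite, it is at least $\phi_v(y-b_+)/\phi_v(y_0-b_+)$. Eq. (4) therefore gives
$$I(y)\ge\varrho(y_1)I(y_0),\qquad B(y)-I(y)\le\varrho(y_1)\big(f_1(y_0)-I(y_0)\big).$$
Hence $I(y)\ge\eta B(y)$, where $\eta=I(y_0)/f_1(y_0)>0$ does not depend on $y$.

It follows that $G=F-\delta\eta f_1$ satisfies
$$G(y)\ge\int_y^{y_0}k(y,y')G(y')\,dy'\qquad(y\le y_0).$$
The kernel is locally bounded, so Gronwall's inequality shows that the negative part of $G$ vanishes. Thus $F/f_1\ge\delta\eta$ on $(-\infty,y_0]$.

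The second line of Eq. (4) gives a positive lower bound on $[y_1,\infty)$ in the same way. This contradicts $\inf F/f_1=0$, so $F\equiv0$. ∎

### A.6 Lem. 12: Zeros under constant skewness

We first study a model posterior with skewness parameter $s\in\mathbb R$. Define
$$X_s(\xi)=\frac{e^{s\xi}-1}{s},\qquad D_s(\xi)=\frac{e^{s\xi}-1-s\xi}{s^2},$$
with the limiting values $\xi$ and $\xi^2/2$ at $s=0$. Let $\xi$ have density $q_s\propto e^{-D_s}$, and let $c_s$ solve $\mathbb E\,\psi(X_s(\xi)-X_s(c_s))=0$. The function
$$A_s(\zeta)=\zeta^{-1}\,\mathbb E\big[\psi(X_s(\xi)-X_s(c_s))\,e^{\zeta\xi}\big]$$
is analytic in the strips used below, including at $\zeta=0$. Each of its zeros gives an exponential reweighting that preserves the optimality condition.

Let $\epsilon=2-p>0$ be small, and let $\Omega$ be the largest solution of
$$e^{-\Omega^2/2}=\epsilon\sqrt{\pi/2}\;\Omega^{-p-1}.$$
Then $\Omega\to\infty$ as $\epsilon\to0$. For $\tau\in\mathbb R$, put
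$$s=\tau\,\Omega^{-5/3},\qquad\gamma_\pm(\tau)=-\frac{s\Omega^2}{6}+\frac1\Omega\Big(\pi\pm\frac\pi2+\frac{\tau^3}{270}\Big). \tag{6}$$

**Lemma 12.** *Fix $\bar\tau>0$. Then $c_s=O(\epsilon)$ uniformly for $|\tau|\le\bar\tau$, and the following hold for all sufficiently small $\epsilon$.*

1. *There is $\delta>0$ such that $|A_s(\gamma_\pm(\tau)+i\omega)|\ge\delta(1+|\omega|)^{-p-1}$ for all $|\tau|\le\bar\tau$ and $\omega\in\mathbb R$.*
2. *$A_0$ has a zero $\zeta_0$ with $0<\gamma_-(0)<\operatorname{Re}\zeta_0<\gamma_+(0)$.*

*Proof.* Write $\zeta=\gamma+i\omega$. By conjugation we may assume $\omega\ge0$. All asymptotics are as $\epsilon\to0$, uniformly over $|\tau|\le\bar\tau$ and $|\gamma|\le\bar\tau\Omega^{1/3}$. Since $D_s(\xi)\ge\frac13\min(\xi^2,|\xi/s|)$, for each fixed $N$ we have
$$\int e^{(|\gamma|+N)|\xi|-D_s(\xi)/2}\,d\xi\le e^{C\Omega^{2/3}}. \tag{7}$$

**Step 1: Splitting off the squared loss.** Write $\psi(u)=u+\epsilon\chi(u)$, where $\chi(u)=u(|u|^{-\epsilon}-1)/\epsilon$ satisfies $|\chi(u)|\le C(1+u^2)$. Let $M_s(\zeta)=\mathbb Ee^{\zeta\xi}$. Since $D_s'=X_s$, integration by parts gives
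$$\mathbb E[X_se^{\zeta\xi}]=\zeta M_s(\zeta),\qquad\mathbb EX_s=0,\qquad\mathbb EX_s^2=1.$$

Put $u=X_s(\xi)-X_s(c_s)$. Because $X_s(c_s)$ minimizes $\|X_s-a\|_p$, its absolute value is at most $2$. The optimality condition then gives $X_s(c_s)=\epsilon\,\mathbb E\chi(u)=O(\epsilon)$, so $c_s=O(\epsilon)$. It also gives
$$A_s(\zeta)=M_s(\zeta)+\epsilon B(\zeta)/\zeta,\qquad B(\zeta)=\mathbb E\big[(\chi(u)-\mathbb E\chi(u))e^{\zeta\xi}\big].$$
Since $B(0)=0$ and $|e^{\zeta\xi}-1|\le|\zeta\xi|e^{|\gamma\xi|}$, Eq. (7) yields
$$|B(\zeta)/\zeta|\le e^{C\Omega^{2/3}}. \tag{8}$$

**Step 2: The term $B$ for $\omega\ge\Omega/2$.** For $0<\operatorname{Im}\xi\le1$, the point $u$ lies in the upper half-plane. The continuations of $\chi$ from the positive and negative axes are $\chi_\pm(u)=u((\pm u)^{-\epsilon}-1)/\epsilon$. Both are $O(1+|u|^2)$, and
$$\chi_+(u)-\chi_-(u)=\frac{2\sin(\pi\epsilon/2)}{\epsilon}\,(u/i)^{p-1}.$$

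Split the integral defining $B$ at $c_s$, and move both half-lines to $\operatorname{Im}\xi=1$. For real $\xi$ and $0\le t\le1$,
$$\operatorname{Re}D_s(\xi+it)\ge D_s(\xi)-e^{s\xi}/2\ge\big(D_s(\xi)-1-|\xi|\big)/2.$$
This justifies the shift. By Eq. (7), the horizontal integrals are at most $e^{C\Omega^{2/3}-\omega}=o(\omega^{-2})$. The same shift gives
$$|M_s(\zeta)|\le e^{C\Omega^{2/3}-\omega}. \tag{9}$$

The vertical segment contributes
$$\frac{2\sin(\pi\epsilon/2)}{\epsilon}\,i\,e^{\zeta c_s}\int_0^1(u/i)^{p-1}q_s(c_s+it)\,e^{(i\gamma-\omega)t}\,dt.$$
Here $u/i=(1+o(1))t$, $q_s(c_s+it)=(1+o(1))e^{t^2/2}/\sqrt{2\pi}$, and $\gamma=o(\omega)$. Substituting $t=t'/\omega$ shows that this contribution is $(1+o(1))\,i\sqrt{\pi/2}\,e^{\zeta c_s}\omega^{-p}$. By the definition of $\Omega$,
$$A_s(\zeta)=M_s(\zeta)+(1+o(1))\,e^{\zeta c_s}e^{-\Omega^2/2}(\Omega/\omega)^{p+1}\qquad(\omega\ge\Omega/2). \tag{10}$$
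We have $|e^{\zeta c_s}|=1+o(1)$ for all $\omega$, and $e^{\zeta c_s}=1+o(1)$ for $\omega\le2\Omega$.

**Step 3: The term $M_s$.** We have $M_0(\zeta)=e^{\zeta^2/2}$. For $s\neq0$, put $n=s^{-2}$. Then $ne^{s\xi}$ is gamma distributed with shape $n$, so
$$M_s(\zeta)=n^{-\zeta/s}\,\Gamma(n+\zeta/s)/\Gamma(n).$$
By the product formula for $\Gamma$, the modulus $|M_s(\gamma+i\omega)|$ decreases in $\omega$. For $|\zeta|\le3\Omega$, Stirling's formula gives
$$M_s(\zeta)=(1+o(1))e^{\Lambda(\zeta)},\qquad\Lambda(\zeta)=\frac{(1+s\zeta)\log(1+s\zeta)-s\zeta}{s^2}.$$
In this range, $\operatorname{Re}\Lambda(\zeta)=-\omega^2/2+o(\Omega^2)$.

Reverting the series $\frac{\eta^2}2=\frac{x^2}2-\frac{x^3}6+\frac{x^4}{12}-\frac{x^5}{20}+\cdots$ gives
$$x=\eta+\frac{\eta^2}6-\frac{\eta^3}{72}+\frac{\eta^4}{270}+O(\eta^5).$$
Take $x=s\zeta$ and $\eta=is\Omega$. We obtain a solution $\zeta_*$ of $\Lambda(\zeta_*)=-\Omega^2/2$, equal to $i\Omega$ when $s=0$, with
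$$\operatorname{Re}\zeta_*=-\frac{s\Omega^2}6+\frac{\tau^3}{270\,\Omega}+o(1/\Omega),\qquad\omega_*:=\operatorname{Im}\zeta_*=\Omega+o(1).$$

**Step 4: Item 1.** Let $\gamma=\gamma_\pm(\tau)$. We consider three ranges of $\omega$.

*Case $\omega\le\Omega/2$.* Here $|M_s|\ge e^{-\Omega^2/8+o(\Omega^2)}$, while $\epsilon|B/\zeta|\le e^{-\Omega^2/2+o(\Omega^2)}$ by Eq. (8). So $A_s\neq0$.

*Case $\Omega/2\le\omega\le2\Omega$.* By Eq. (10), a zero requires $\Lambda(\zeta)+\Omega^2/2$ to have bounded real part and imaginary part $\pi+o(1)$ modulo $2\pi$. On the segment from $\zeta_*$ to $\zeta$, we have $\Lambda'(\zeta')=(1+o(1))\,i\operatorname{Im}\zeta'$. Therefore
$$\Lambda(\zeta)+\frac{\Omega^2}2=(1+o(1))\,\frac{\omega+\omega_*}2\Big(i\,\frac{\pi\pm\pi/2+o(1)}\Omega-(\omega-\omega_*)\Big).$$
A bounded real part forces $\omega-\omega_*=O(1/\Omega)$. The imaginary part is then $\pi\pm\pi/2+o(1)$, so $A_s\ne0$.

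*Case $\omega\ge2\Omega$.* The first term in Eq. (10) is negligible compared with the second. For $\omega\le\Omega^3$, this follows from monotonicity, which gives $|M_s|\le e^{-2\Omega^2+o(\Omega^2)}$. For larger $\omega$, it follows from Eq. (9).

The last case gives the required lower bound for $\omega\ge2\Omega$. On the remaining compact set of $(\tau,\omega)$, it follows from continuity and the absence of zeros.

**Step 5: Item 2.** By Eq. (10), $e^{\Omega^2/2}A_0(i\Omega+z/\Omega)\to e^{iz}+1$ locally uniformly in $z\in\mathbb C$. Hurwitz's theorem gives a zero with $z=\pi+o(1)$. ∎

### A.7 Proof of Thm. 3: Distinct distributions with one denoiser

We need one standard fact about operators with slowly varying coefficients. Write $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and let $H^n$ be the $L^2$ Sobolev space on $\mathbb R$.

**Fact (elliptic inversion).** *Let $n\ge0$. Suppose that smooth functions $\sigma_h(z,\omega)$ satisfy*
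$$|\partial_z^j\partial_\omega^l\sigma_h|\le C_{jl}\langle\omega\rangle^{-n}\ \text{ for all } j,l,\qquad|\sigma_h|\ge\delta\langle\omega\rangle^{-n},$$
*uniformly for small $h>0$. Then, for all sufficiently small $h$, the operator*
$$u\mapsto\frac1{2\pi}\int\sigma_h(ht,\omega)\,\hat u(\omega)\,e^{i\omega t}\,d\omega$$
*is an isomorphism $H^2\to H^{2+n}$, and its inverse is bounded uniformly in $h$.*

This is Thm. 4.29 of Zworski (2012) in the variable $z=ht$, after composing with powers of $\langle\omega\rangle$ using the calculus in Ch. 4 of that book.

*Proof of Thm. 3.* By scaling and taking products with Gaussians, we may assume $d=1$ and $v=1$.

**Step 1: The distribution $P$.** Choose a smooth $1$-periodic function $\tau_0$ that vanishes near $0$ and satisfies
$$\int_0^1\tau_0=0,\qquad\int_0^1\tau_0^3<-405\pi.$$
For example, take a narrow negative bump and a wide positive bump of equal area, and multiply by a large constant. Let $\tau(z)=\tau_0(z)$ for $z\ge0$, and $\tau(z)=0$ for $z\le0$.

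Put $\bar\tau=\max|\tau|$, $s(z)=\tau(z)\Omega^{-5/3}$, and $\bar s=\max|s|$. Choose $p_0$ so that, for every $p\in(p_0,2)$, Lem. 12 applies and
$$|c_s|\le\tfrac12,\qquad\bar s\le\tfrac14,\qquad|\gamma_\pm(\tau)|\le\frac1{4\bar s}\qquad(|\tau|\le\bar\tau).$$
Fix such a $p$. Constants may now depend on $p$.

For small $h>0$, the function $L(t)=L_0+\int_0^ts(ht')\,dt'$ is bounded, since $\tau_0$ has mean zero. Choose $L_0$ so that $e^{-2L}\ge4$. Define two increasing bijections of $\mathbb R$ and a function $\Theta$ by
$$x(t)=\int_0^te^{L},\qquad y(t)=\int_0^te^{-L},\qquad\Theta'(x(t))=y(t).$$
Let $P$ have density proportional to $\exp(x^2/2-\Theta(x)-L(t))$ at $x=x(t)$. For small $h$, its negative logarithm has second derivative
$$e^{-2L}\big(1+hs'(ht)-s(ht)^2\big)-1\ge\tfrac34e^{-2L}-1\ge2. \tag{11}$$
Thus $P$ is a strongly log-concave probability distribution.

**Step 2: The posterior.** Put $z=ht$ and
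$$\lambda(\xi)=\int_0^\xi s(z+h\xi')\,d\xi',\qquad G(\xi)=\int_0^\xi e^{\lambda(\xi)-\lambda(\xi')}\,d\xi',\qquad D(\xi)=\int_0^\xi G.$$
Given $Y=y(t)$, write $X=x(t+\xi)$. Then $\xi$ has posterior density proportional to $e^{-D(\xi)}$. The optimality condition (1) for the prediction $x(t+c)$ becomes
$$\int\psi(\xi)\,b(z,h,c,\xi)\,d\xi=0,\qquad b=\Big(\int_0^1e^{\lambda(c+\alpha\xi)}\,d\alpha\Big)^{p-1}e^{-D(c+\xi)}. \tag{12}$$
These expressions are smooth in $(z,h)\in\mathbb R\times[0,1]$. At $h=0$, they reduce to the model of A.6 with $s=s(z)$.

Since $|\lambda'|\le\bar s$, we have $D(\xi)\ge|\xi|/\bar s-\bar s^{-2}$. The equation $G'=1+\lambda'G$ gives $|G|\le|\xi|+\bar sD$. Differentiating in $z$ or $h$ multiplies the positive integrands by factors of polynomial growth in $\xi$. Hence every derivative of $D$ is bounded by a polynomial in $|\xi|$ times $1+D$. It follows that, uniformly in $z$, $h$, and $|c|\le1$,
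$$b\text{ and each of its derivatives are }O\big(e^{-|\xi|/(2\bar s)}\big). \tag{13}$$

At $h=0$, the derivative in $c$ of the integral in Eq. (12) is
$$-X_s'(c)\int\psi'\big(X_s(\xi)-X_s(c)\big)e^{-D_s(\xi)}\,d\xi<0.$$
This is bounded away from zero for $|s|\le\bar s$ and $|c|\le1$. By Eq. (13) and the implicit function theorem, for small $h$ the root $c(z,h)$ lies in $[-1,1]$ and has bounded derivatives of all orders. Also $c(z,0)=c_{s(z)}$.

**Step 3: The equation for a reweighting.** We now index each observation by the position $t+c(ht,h)$ of its optimal prediction. For small $h$, the map $z\mapsto z+hc(z,h)$ is a diffeomorphism of $\mathbb R$, and its inverse has bounded derivatives of every positive order in $(z,h)$. From here on, $t$ and $z=ht$ denote the new variables.

Write $b(z,h,\xi)$ for $b$ evaluated at the root. It still satisfies Eq. (13), and it is unchanged at $h=0$. By Eq. (12), we can define
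$$k(z,h,\xi)=\int_\xi^\infty\psi(\xi')b(z,h,\xi')\,d\xi'=-\int_{-\infty}^\xi\psi(\xi')b(z,h,\xi')\,d\xi'$$
and
$$(Ku)(t)=\int k(ht,h,\xi)\,u(t+\xi)\,d\xi.$$

Let $g$ be bounded with a bounded continuous derivative, and reweight $P$ by $1+\delta g(t)$ at the point $x(t)$. For small $\delta\neq0$, the denoiser is unchanged at every observation if and only if
$$\int\psi(\xi)\,b(ht,h,\xi)\,g(t+\xi)\,d\xi=0\quad\text{for all }t.$$
After integration by parts, this condition reads $Kg'=0$. We therefore seek a nonzero, exponentially decaying solution of $Ku=0$.

**Step 4: Two inverses of $K$.** Let
$$W_\pm(t)=\int_0^t\gamma_\pm(\tau(ht'))\,dt',\qquad K_\pm=e^{-W_\pm}Ke^{W_\pm}.$$
The operator $K_\pm$ has the form in the Fact, with symbol
$$\sigma_\pm(z,h,\omega)=\int k(z,h,\xi)\exp\Big(\int_0^\xi\gamma_\pm(\tau(z+h\xi'))\,d\xi'\Big)e^{i\omega\xi}\,d\xi.$$
We have
$$k(z,h,\xi)=k(z,h,0)-|\xi|^p\int_0^1\alpha^{p-1}b(z,h,\alpha\xi)\,d\alpha.$$

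By Eq. (13) and $|\gamma_\pm|\le1/(4\bar s)$, the function being transformed is a Schwartz function plus $|\xi|^p$ times a smooth compactly supported function. The same holds for all its derivatives in $(z,h)$, with uniform bounds. The Fourier transform of such a function is $O(\langle\omega\rangle^{-p-1})$. Hence every derivative of $\sigma_\pm$ in $(z,h,\omega)$ is $O(\langle\omega\rangle^{-p-1})$.

At $h=0$, with $s=s(z)$ and $\zeta=\gamma_\pm(\tau(z))+i\omega$, integration by parts gives
$$\sigma_\pm(z,0,\omega)=e^{-\zeta c_s}A_s(\zeta)\int e^{-D_s}.$$
By Item 1 of Lem. 12, its modulus is at least a positive constant times $\langle\omega\rangle^{-p-1}$. The bound on $\partial_h\sigma_\pm$ extends this to small $h$. The Fact therefore applies to both $K_+$ and $K_-$.

Take $\zeta_0$ from Item 2 of Lem. 12, and choose a real $J\in C_c^\infty(\mathbb R)$ with $\int J(t)e^{-\zeta_0t}\,dt\neq0$. Set
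$$u_\pm=e^{W_\pm}K_\pm^{-1}\big(e^{-W_\pm}J\big),\qquad u=u_+-u_-.$$
These functions are real, and $Ku_\pm=J$, so $Ku=0$. The functions $e^{-W_\pm}u_\pm$ are bounded in $H^2$ uniformly in $h$. By Sobolev embedding,
$$|u|+|u'|\le C\big(e^{W_+}+e^{W_-}\big).$$

For $t\le0$, we have $W_\pm(t)=\gamma_\pm(0)t$ with $\gamma_\pm(0)>0$. For $t\ge0$, Eq. (6) shows that $W_\pm'$ is periodic with mean
$$\frac1\Omega\Big(\pi\pm\frac\pi2+\frac1{270}\int_0^1\tau_0^3\Big)<0.$$
Thus $u$ and $u'$ decay exponentially in both directions.

**Step 5: The solution is nonzero.** Suppose that $u_+=u_-$ along a sequence $h\to0$. Along a subsequence, the functions $e^{-W_\pm}u_\pm$ converge locally uniformly to bounded limits. Since $W_\pm(t)\to\gamma_\pm(0)t$, the common function $u_\pm$ converges to some $u^0$ with
$$|u^0(t)|\le C\min\big(e^{\gamma_-(0)t},e^{\gamma_+(0)t}\big).$$
Dominated convergence gives $\int k(0,0,\xi)\,u^0(t+\xi)\,d\xi=J(t)$.

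By Item 2 of Lem. 12, the function $u^0(t)e^{-\zeta_0t}$ is integrable. Multiplying by $e^{-\zeta_0t}$ and integrating gives
$$\int J(t)e^{-\zeta_0t}\,dt=\sqrt{2\pi}\,A_0(\zeta_0)\int u^0(t)e^{-\zeta_0t}\,dt=0.$$
This contradicts the choice of $J$. Hence $u\ne0$ for all sufficiently small $h$.

**Step 6: Conclusion.** Fix such an $h$, and let $g(t)=\int_0^tu$. This function is nonconstant and $C^2$, and $g,g',g''$ are bounded. For small $|\delta|$, the distributions $Q_\delta\propto(1+\delta g)P$ are distinct and have positive $C^2$ densities. The reweighting changes the left side of Eq. (11) by $O(\delta)e^{-2L}$, so they remain strongly log-concave. By Step 3, they all have the same optimal denoiser. ∎
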